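# Valid inference with partial priors: sharp limits on contraction and false confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inferential model is valid, relative to a set of priors, if it rarely gives small upper probability to a true assertion. Martin (2022a) showed that validity rules out almost sure contraction, and hence sure loss, on any single assertion. This paper extends that theorem to general gambles, with sharp constants. A valid inferential model can contract a $[0,1]$-valued gamble by at most $1/e$, and a strongly valid one can suffer a sure loss of exactly this size. Much more holds when the statistical model is dominated, the prior is atomless and 2-alternating, and the output is bounded by finitely many finite measures. Then the loss disappears, and the prior upper probability in Martin's theorem can be replaced by the least measure dominating all the priors. The total mass of this measure is exactly the smallest factor by which a precise posterior can miss validity, at every sample size. So, among these priors, the false confidence theorem holds everywhere except at the one-prior extreme. For general atomless priors, under a tightness condition, the smallest large-sample excess error of a posterior with a density is the credal set's Hausdorff measure of noncompactness in total variation.

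## 1 Introduction

Prior information ranges from none at all to a single distribution. Martin (2022a) describes this spectrum by a credal set of priors and proposes one reliability requirement, *validity*, for the whole of it. His Theorem 2 connects this requirement to coherence: a valid inferential model (IM) cannot almost surely lower the upper probability of an assertion by a fixed amount. His Corollary 2 deduces a weak version of the false confidence theorem of Balch, Martin and Ferson (2019), according to which precise posteriors are invalid under the vacuous prior. The corollary assumes that a contracting assertion exists. Martin suggests that some weaker form of contraction should already break validity and tie the two phenomena more closely together.

Later work has developed both sides. Martin (2022b) gives a general construction of strongly valid IMs, with a no-sure-loss guarantee. Martin (2026) shows that strong validity implies a betting property called invulnerability, and relates it to sure loss on indicator gambles. Martin, Prim and Williams (2026) study general loss functions under the vacuous prior. Martin (2024) identifies assertions afflicted by false confidence, again under the vacuous prior; see Martin (2025) for a review. To our knowledge, two questions remain open.

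1. *How much contraction does validity rule out?* Coherence in the sense of Walley (1991) concerns all gambles, not only indicators.
2. *Where on the spectrum does false confidence begin, and how severe is it?* The Bayesian posterior is valid under one prior, so a precise posterior might conceivably stay valid under slight imprecision.

After some background in Section 2, Section 3 answers the first question for arbitrary IMs. If the IM always prices a $[0,1]$-valued gamble at no more than $c$, then its prior price is at most $c+c\log(1/c)$, and this is attained.

Section 4 contains the main result. In its simplest case, that of a valid precise IM $\Pi_y$ in a dominated model with an atomless 2-alternating prior $\overline Q$, it strengthens the no-contraction inequality
$$\overline Q(A)\le\sup_y\Pi_y(A)\qquad\text{to}\qquad\int f(\theta)\,P_\theta(B)\,M(d\theta)\le\sup_{y\in B}\int f\,d\Pi_y .$$
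Here $f\ge0$ is any gamble, $B$ is any data event, and $M$ is the least measure dominating every prior. The mass of $M$ exceeds 1 as soon as there are two priors. Taking $f=1$ therefore gives a false confidence theorem for partial priors, with an exact constant and no contraction hypothesis.

Section 5 drops 2-alternation and finds the best large-sample error curve of a posterior with a density. Section 6 lists what remains open.

## 2 Background

### 2.1 Setup and notation

The sample space $\mathbb Y$ and parameter space $\mathbb T$ are standard Borel, and all sets and functions are measurable. The model is a Markov kernel $\theta\mapsto P_\theta$. It is *dominated* if every $P_\theta$ is absolutely continuous with respect to one probability measure $\lambda$. In that case we take jointly measurable densities $p_\theta(y)$. Write $\nu f=\int f\,d\nu$ and $d(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$.

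The partial prior is a nonempty set $\mathscr Q$ of probability measures on $\mathbb T$, with envelopes $\overline Q(A)=\sup_{Q\in\mathscr Q}Q(A)$ and $\overline Qf=\sup_{Q\in\mathscr Q}Qf$. Let $P_Q$ be the joint law of $(Y,\Theta)$ when $\Theta\sim Q$, and let $\overline P=\sup_{Q\in\mathscr Q}P_Q$. The prior is *atomless* if $\overline Q(\{\theta\})=0$ for all $\theta$. It is *2-alternating* if
$$\overline Q(A\cup A')+\overline Q(A\cap A')\le\overline Q(A)+\overline Q(A')\quad\text{for all }A,A'.\tag{1}$$
Condition (1) is standard in robust statistics (Huber and Strassen 1973). It holds for precise priors, contamination classes, possibility measures, plausibility functions and concave distortions of a probability.

### 2.2 Inferential models and validity

An IM maps $y$ to an upper probability $\overline\Pi_y$, which is the upper envelope of the probability measures it dominates. We write $\overline\Pi_yf$ for the corresponding upper expectation and assume that $y\mapsto\overline\Pi_y(A)$ is measurable. The IM is *precise* if its output is always a probability measure $\Pi_y$.

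Define the IM's *error curve* and *inflation factor* by
$$R(\alpha)=\sup_A\overline P\{\overline\Pi_Y(A)\le\alpha,\ \Theta\in A\},\qquad\Gamma=\sup_{\alpha>0}\frac{R(\alpha)}{\alpha}.$$
Since $R(1)=1$, we have $\Gamma\ge1$. If $\Gamma<\infty$, then $R(0)=0$. The IM is *valid* in the sense of Martin (2022a) exactly when $\Gamma=1$. It is *strongly valid* if its contour $\pi_y(\theta)=\overline\Pi_y(\{\theta\})$ satisfies $\overline P\{\pi_Y(\Theta)\le\alpha\}\le\alpha$ for all $\alpha$, which implies validity. It is *consonant* if $\overline\Pi_y(A)=\sup_{\theta\in A}\pi_y(\theta)$.

Martin's Theorem 2 says that validity fails if, for some $A$ and some $\alpha<\overline Q(A)$,
$$P_\theta\{\overline\Pi_Y(A)\le\alpha\}=1\quad\text{for all }\theta\in A.\tag{2}$$
His Corollary 3 includes the fact that the Bayesian posterior $\mu(\cdot\mid y)$ is valid relative to its own prior $\mu$:
$$P_\mu\{\mu(A\mid Y)\le\alpha,\ \Theta\in A\}=E_\mu\bigl[\mu(A\mid Y)\,1\{\mu(A\mid Y)\le\alpha\}\bigr]\le\alpha.\tag{3}$$

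### 2.3 Two classical results

Section 5 uses the following.

- *Lyapunov's theorem*, in the form of Dvoretzky, Wald and Wolfowitz (1951). Given finitely many atomless finite measures and $g:\mathbb T\to[0,1]$, there is a set $A$ with $\nu(A)=\nu g$ for each of them.
- *Doob's theorem* (Doob 1949; Ghosal and van der Vaart 2017, Ch. 6). For conditionally iid observations from an identifiable model, and any prior, $\Theta$ is almost surely a measurable function of the infinite data sequence. Hence the posterior mean of an integrable $u(\Theta)$ converges to $u(\Theta)$ in $L^1$.

## 3 Contraction for general IMs

The first part of the theorem below restates validity so that (2) is no longer needed. The second part is the usual passage from a weak $L^1$ bound to an $L^1$ bound. The third shows that the resulting loss really occurs, even under strong validity.

**Theorem 1.**

1. *An IM is valid if and only if $\overline P\{\Theta\in A,\,Y\in B\}\le\sup_{y\in B}\overline\Pi_y(A)$ for all $A$ and all nonempty $B$.*
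2. *Suppose the IM is valid, $f:\mathbb T\to[0,1]$, and $c=\sup_{y\in B}\overline\Pi_yf$. Then, with the right side read as $0$ at $c=0$,*
$$\sup_{Q\in\mathscr Q}\int f(\theta)P_\theta(B)\,Q(d\theta)\le c+c\log(1/c).\tag{4}$$
3. *For each $c\in(0,1)$, equality holds in (4), with $B=\mathbb Y$, for some model, precise prior, gamble and strongly valid consonant IM.*

*Proof.* For Part 1, let $\alpha=\sup_{y\in B}\overline\Pi_y(A)$. Then $Y\in B$ implies $\overline\Pi_Y(A)\le\alpha$, so validity gives the inequality. For the converse, take $B=\{y:\overline\Pi_y(A)\le\alpha\}$.

For Part 2, Markov's inequality gives $\overline\Pi_y(f>t)\le c/t$ for $y\in B$. By Part 1, $P_Q\{f(\Theta)>t,\,Y\in B\}\le\min(1,c/t)$. Integrate over $t\in(0,1)$.

For Part 3, let $\mathbb T=\{0\}\cup[c,1]$ and $\Theta=c/\max(U,c)$, with $U$ uniform on $(0,1)$. Let $Y=\Theta$ and $f(\theta)=\theta$. Define $\pi_y(0)=1$, put $\pi_y(y)=c/y$ when $y\ne0$, and set $\pi_y=0$ elsewhere. Then $\pi_Y(\Theta)=\max(U,c)\ge U$, so the consonant IM is strongly valid. It has $\overline\Pi_yf=c$ for $y\neq0$ and $\overline\Pi_0f=0$, while $Ef(\Theta)=c+c\log(1/c)$. ∎

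Martin's Theorem 2 is the case of Part 1 in which $P_\theta(B)=1$ on $A$. By Part 2, a valid IM contracts a $[0,1]$-valued gamble by at most $\max_c c\log(1/c)=1/e$. In Part 3 with $c=1/e$, an opponent can sell $f$ to the analyst before the data arrive and buy it back afterwards, for a sure gain of $1/e$.

The noiseless model is not the cause. Keep the same prior, let $Y\sim N(\theta,\sigma^2)$, and let $v_y(\theta)$ be the two-sided p-value. For $\eta\in(0,1)$, put $\pi_y(0)=1$ and
$$\pi_y(\theta)=\min\Bigl\{1,\ \frac{c}{(1-\eta)\theta},\ \frac{v_y(\theta)}{\eta}\Bigr\},\qquad\theta\in[c,1].$$
This is the aggregation rule of Hose and Hanss (2021), and it is strongly valid by a union bound. Take $\sigma$ so small that $v_y(\theta)\le\eta^2$ when $|y-\theta|>\eta$. Those $\theta$ contribute at most $\eta$ to $\overline\Pi_yf$, and the others contribute at most $(c+2\eta)/(1-\eta)$. So the sure loss approaches $1/e$ in the normal model too.

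## 4 Contraction with 2-alternating priors

### 4.1 Definitions

**Definition 1.** The *envelope measure* of the prior is
$$M(A)=\sup\Bigl\{\sum_{i=1}^m\overline Q(E_i):E_1,\dots,E_m\text{ a finite partition of }A\Bigr\}.$$
Its total mass is $S=M(\mathbb T)\in[1,\infty]$.

The function $M$ is superadditive and inherits countable subadditivity from $\overline Q$. It is therefore a measure, and it is the least one dominating every $Q\in\mathscr Q$. In particular, $S=1$ if and only if $\mathscr Q$ is a singleton. In betting terms, $S-1$ is the largest margin the analyst charges on a book of exclusive and exhaustive assertions. When $S<\infty$, the probability $M/S$ is the normalized envelope of Shtarkov (1987), applied here to priors.

**Definition 2.** A *cover* of an IM is a finite list of kernels $y\mapsto K_y^1,\dots,K_y^J$, whose values are finite measures on $\mathbb T$, such that $\overline\Pi_y(A)\le\max_jK_y^j(A)$ for all $y$ and $A$.

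A precise IM covers itself, and an envelope of finitely many precise IMs is covered by its members. No density is required, so discrete and Monte Carlo posteriors are included.

The main proof needs to divide a set almost evenly under infinitely many, possibly discrete, measures at once. Lyapunov's theorem does not apply, and the following lemma takes its place.

**Lemma.** *Let $\lambda$ be a probability on $\mathbb Y$, and let $K^1,\dots,K^J$ be kernels with uniformly bounded mass. Suppose that, for each $\theta\in E$ and each $j$, $K^j_y(\{\theta\})=0$ for $\lambda$-almost all $y$. Given $\varepsilon,\delta>0$, for all sufficiently large $N$ there is a partition $W_1,\dots,W_N$ of $E$, with empty pieces allowed, such that*
$$\lambda\Bigl\{y:K^j_y(W_l)>\frac{K^j_y(E)+\varepsilon}{N}\text{ for some }j\Bigr\}\le\delta\quad\text{for every }l.\tag{5}$$

*Proof.* Take a refining sequence of finite partitions of $E$ that separates points. The function $(y,\theta)\mapsto K_y^j(\{\theta\})$ is jointly measurable, being the limit of the $K^j_y$-mass of the cell containing $\theta$. For $r>0$, split $K^j_y$ on $E$ as $D_y^j+L_y^j+H_y^j$, according to whether this function is zero, in $(0,r]$, or greater than $r$.

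Each $D^j_y$ is atomless. By hypothesis, so are the averages $\bar L^j=\int L^j_y\,\lambda(dy)$ and $\bar H^j=\int H^j_y\,\lambda(dy)$. By dominated convergence we can choose $r$ with $\sum_j2\bar L^j(E)/\varepsilon\le\delta/3$. Then take any $N$ with $\sum_j\bar H^j(E)/(Nr)\le\delta/3$.

Give the cells of the $n$th partition independent uniform labels in $\{1,\dots,N\}$, and let $W_l$ be the union of the cells labelled $l$. For any atomless finite measure $\nu$ on $E$, as $n\to\infty$,
$$\mathbb E\{\nu(W_l)-\nu(E)/N\}^2\le\sum_{\text{cells }V}\nu(V)^2\longrightarrow(\nu\otimes\nu)(\text{diagonal})=0.$$
Apply this to $\bar L^j$, $\bar H^j$ and $D_y^j$, using dominated convergence in $y$, and sum over $j$ and $l$. For any $\eta>0$, this yields one labelling such that, for all $j$ and $l$,
$$\bar H^j(W_l)\le\frac{\bar H^j(E)}N+\eta,\qquad\bar L^j(W_l)\le\frac{\bar L^j(E)}N+\eta,\qquad\int\Bigl\{D_y^j(W_l)-\frac{D_y^j(E)}N\Bigr\}^2\lambda(dy)\le\eta^2.$$

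If $H^j_y(W_l)$ is positive, it exceeds $r$. So on the event in (5), for some $j$, one of the following holds:
$$H_y^j(W_l)>r,\qquad L_y^j(W_l)>\frac{\varepsilon}{2N},\qquad D^j_y(W_l)-\frac{D_y^j(E)}N>\frac{\varepsilon}{2N}.$$
By Markov's inequality, the probability in (5) is at most
$$\frac{2\delta}3+J\Bigl\{\frac\eta r+\frac{2N\eta}\varepsilon+\Bigl(\frac{2N\eta}\varepsilon\Bigr)^2\Bigr\}.$$
This is at most $\delta$ for small $\eta$. ∎

### 4.2 Main result

Validity concerns one assertion at a time, while $M$ adds upper probabilities across assertions. The proof connects the two by joining a thin slice of each assertion into a single new one. On suitably chosen thin slices, a 2-alternating prior is almost additive. The slices are chosen greedily, as in the analysis of submodular functions by Nemhauser, Wolsey and Fisher (1978).

**Theorem 2.** *Suppose the model is dominated and the prior is 2-alternating. Let the IM have inflation factor $\Gamma<\infty$ and a cover $K^1,\dots,K^J$. There is a countable set $C$, depending only on the model and the cover, such that*
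$$\int_{\mathbb T\setminus C}f(\theta)\,P_\theta(B)\,M(d\theta)\le\Gamma\,\sup_{y\in B}\max_jK_y^jf\tag{6}$$
*for all $f:\mathbb T\to[0,\infty)$ and all nonempty $B$. If the prior is atomless, the integral may be taken over $\mathbb T$.*

*Proof.* Let $C$ be the set of atoms of the finite measure $\sum_j\int K_y^j(\cdot)\{1+K_y^j(\mathbb T)\}^{-1}\lambda(dy)$. For $\theta\notin C$, we have $K^j_y(\{\theta\})=0$ for all $j$ and $\lambda$-almost all $y$. If the prior is atomless, then $M(C)=0$, which gives the last claim.

Let $c$ be the supremum in (6), which we may assume finite. By monotone convergence in $B$, we may assume that the kernels have uniformly bounded mass on $B$. Set them to zero off $B$. They still cover the IM on $B$, and now $K^j_yf\le c$ for all $y$.

Put $g(\theta)=P_\theta(B)$. If $\theta\notin C$, then $\overline\Pi_y(\{\theta\})=0$ for $\lambda$-almost all $y\in B$, so $\overline Q(\{\theta\})g(\theta)\le R(0)=0$. Hence $M$ gives no mass to points of $\{g>0\}\setminus C$.

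Let $E_1,\dots,E_m$ be disjoint subsets of $\mathbb T\setminus C$. Suppose that $f\ge f_i$ and $g\ge g_i$ on $E_i$, for constants $f_i>0$ and $g_i\in(0,1]$. We claim that
$$(\min_ig_i)\sum_if_i\,\overline Q(E_i)\le\Gamma c,\tag{7}$$
and that, if every $M(E_i)$ is finite,
$$\sum_if_i\bigl\{\overline Q(E_i)-(1-g_i)M(E_i)\bigr\}\le\Gamma c.\tag{8}$$

*Step 1: slicing.* Fix $\varepsilon\in(0,\min_ig_i)$. The sets $T_k=\{\theta:P_\theta(p_\theta(Y)>k)\le\varepsilon/2\}$ increase to $\mathbb T$. As a supremum of measures, $\overline Q$ is continuous from below. So we can fix $k\ge1$ such that the sets $E_i'=E_i\cap T_k$ satisfy $\overline Q(E_i')\ge\overline Q(E_i)-\varepsilon$. Note that
$$P_\theta(G)\le\varepsilon/2+k\lambda(G)\quad\text{for all }\theta\in T_k\text{ and all }G.\tag{9}$$
For large $N$, use the lemma, with $\delta=\varepsilon/(2km)$, to cut $E_i'$ into $N_i=\lceil N/f_i\rceil$ pieces. When proving (8), also include the constant kernel $M(\cdot\cap E_i)$. Since $\delta<1$, every piece $W$ of $E_i'$ then satisfies
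$$M(W)\le f_i\{M(E_i)+\varepsilon\}/N.\tag{10}$$

*Step 2: selection.* We choose one piece $A_i$ of each $E_i'$ in turn. Let $V=A_1\cup\dots\cup A_{i-1}$. By (1), the increment $W\mapsto\overline Q(V\cup W)-\overline Q(V)$ is subadditive on disjoint sets. The increments of the $N_i$ pieces therefore sum to at least $\overline Q(E_i')-\overline Q(V)$. So some piece $A_i$ has
$$\overline Q(V\cup A_i)\ge(1-N_i^{-1})\,\overline Q(V)+N_i^{-1}\,\overline Q(E_i').$$
For $A=\bigcup_iA_i$, induction gives $\overline Q(A)\ge\prod_i(1-N_i^{-1})\sum_iN_i^{-1}\overline Q(E_i')$. Thus
$$\liminf_{N\to\infty}N\,\overline Q(A)\ge\sum_if_i\{\overline Q(E_i)-\varepsilon\}.\tag{11}$$

*Step 3: the error probability at $A$.* Put $c_\varepsilon=c+\varepsilon\sum_if_i$. By (5), outside a set $G$ with $\lambda(G)\le m\delta$,
$$K_y^j(A)\le N^{-1}\sum_if_i\{K^j_y(E_i)+\varepsilon\}\le c_\varepsilon/N\quad\text{for all }j.$$
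So $\overline\Pi_y(A)\le c_\varepsilon/N$ on $B\setminus G$. By (9), $P_\theta(B\setminus G)\ge g_i-\varepsilon$ for $\theta\in A_i$. Consequently, for every $Q\in\mathscr Q$,
$$\sum_i(g_i-\varepsilon)\,Q(A_i)\le R(c_\varepsilon/N)\le\Gamma c_\varepsilon/N.\tag{12}$$
The left side is at least $(\min_ig_i-\varepsilon)Q(A)$. Take the supremum over $Q$, multiply by $N$, use (11), and let $\varepsilon\to0$. This proves (7).

The left side of (12) also equals $Q(A)-\sum_i(1-g_i+\varepsilon)Q(A_i)$. Since $Q\le M$, (10) gives
$$N\,\overline Q(A)-\sum_i(1-g_i+\varepsilon)f_i\{M(E_i)+\varepsilon\}\le\Gamma c_\varepsilon .$$
The same limits prove (8).

*Step 4: passing to $M$.* For $a\in(0,1)$, let $Z_a=\{\theta\notin C:f(\theta)\ge a,\ g(\theta)\ge a\}$. Applying (7) to all finite partitions of $Z_a$ shows that $M(Z_a)\le\Gamma c/a^2<\infty$.

Now fix a partition $E_1,\dots,E_m$ of $Z_a$ with constants $f_i,g_i$ as above. Apply (8) to its refinements, keeping the same constants within each $E_i$. By Definition 1, this gives $\sum_if_ig_iM(E_i)\le\Gamma c$. Approximating $f$ and $g$ from below by simple functions gives $\int_{Z_a}fg\,dM\le\Gamma c$. Let $a\downarrow0$. ∎

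### 4.3 Behavioral implications

**Corollary 1.** *Suppose the model is dominated, the prior is atomless, and the IM is valid.*

1. *If the IM is precise, or is the envelope of finitely many precise IMs, then $\overline Qf\le\sup_y\overline\Pi_yf$ for every bounded $f$.*
2. *Suppose the prior is 2-alternating and the IM has a cover, and put $s_y=\max_jK_y^j(\mathbb T)$. Then $\sup_ys_y\ge S$. If $S<\infty$ and $\mu=M/S$, then $P_\mu\{s_Y\le\alpha S\}\le\alpha$ for all $\alpha\in[0,1]$.*

*Proof.* The IM is valid relative to each singleton $\{Q\}\subseteq\mathscr Q$, which is 2-alternating with envelope measure $Q$. Applying (6) to $f-\inf f$, with $B=\mathbb Y$, gives Part 1. For Part 2, take $f=1$, first with $B=\mathbb Y$ and then with $B=\{y:s_y\le\alpha S\}$. ∎

Part 1 removes the loss in Theorem 1 and does not need 2-alternation. By Part 2, the imprecision measured by $S$ cannot be reduced for all data sets, however large the sample.

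### 4.4 Statistical implications

**Corollary 2** (false confidence with partial priors). *Suppose the model is dominated and the prior is atomless and 2-alternating.*

1. *Every precise IM, and every envelope of finitely many precise IMs, has $\Gamma\ge S$.*
2. *If $S<\infty$, every precise IM satisfies $\Gamma=S\,\Gamma_\mu$, where $\Gamma_\mu$ is its inflation factor relative to the single prior $\mu=M/S$. The minimum of $\Gamma$ is $S$, attained by the Bayesian posterior under $\mu$.*

*In particular, a valid precise IM exists if and only if the prior is precise.*

*Proof.* For Part 1, we may assume $\Gamma<\infty$; take $f=1$ and $B=\mathbb Y$ in (6). For Part 2, the bound $Q\le S\mu$ gives $\Gamma\le S\Gamma_\mu$. Conversely, if $\Gamma<\infty$, then (6) with $f=1_A$ and $B=\{y:\Pi_y(A)\le\alpha\}$ gives
$$S\,P_\mu\{\Pi_Y(A)\le\alpha,\ \Theta\in A\}\le\Gamma\alpha.$$
So $S\Gamma_\mu\le\Gamma$. The Bayesian posterior has $\Gamma_\mu=1$ by (3). ∎

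If a 2-alternating prior has atoms, Theorem 2 still gives $\Gamma\ge M(\mathbb T\setminus C)$ for precise IMs. On an uncountable $\mathbb T$, this is infinite for the vacuous prior and for contamination by arbitrary distributions. It is also infinite for any possibility contour that is positive on an uncountable set.

Corollary 2 cannot be obtained by checking (2). In a normal model with $\mathscr Q$ separable in $d$, let $\Pi_y$ run through a dense sequence of $\mathscr Q$ as $y$ runs through disjoint intervals. This IM never satisfies (2), however improbable the intervals are.

None of the three hypotheses of Corollary 2 can be dropped.

- *Domination.* If $Y=\Theta$, the point mass at $y$ is valid for every prior.
- *2-alternation.* Let $Y=(X,U)$, with $U$ uniform and independent of $(X,\Theta)$. Let $\mathscr Q$ be the segment joining two atomless priors $Q_1$ and $Q_2$, and put $\Pi_Y=UQ_1(\cdot\mid X)+(1-U)Q_2(\cdot\mid X)$. Under $Q_1$, the error probability is at most $E[Q_1(A\mid X)\,1\{UQ_1(A\mid X)\le\alpha\}]\le\alpha$. The same holds under $Q_2$, so this precise IM is valid.
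- *Atomlessness.* Use the same construction with two point masses. Their segment is 2-alternating.

### 4.5 Example

Let $Q_0$ be atomless. Let $h:[0,1]\to[0,1]$ be continuous, concave and nondecreasing, with $h(0)=0$ and $h(1)=1$. Take $\mathscr Q=\{Q:Q\le h\circ Q_0\}$.

The upper probability is $h\circ Q_0$. Indeed, if $a=Q_0(A)\in(0,1)$, the bound at $A$ is attained by the $Q_0$-density equal to $h(a)/a$ on $A$ and $\{1-h(a)\}/(1-a)$ elsewhere. This prior is atomless and 2-alternating. Partitions into sets of small $Q_0$-probability show that $S=h'(0)$.

For instance, $h(t)=rt/(rt+1-t)$ says that the prior odds of every assertion are known to within a factor $r$. In every dominated model, the best precise IM then misses validity by exactly the factor $r$.

## 5 General partial priors

### 5.1 Setup

We now drop 2-alternation and study the whole error curve. For a nonempty finite set $F$ of probability measures on $\mathbb T$, let
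$$\rho_F(\alpha)=\sup\{\overline Q(A):\nu(A)\le\alpha\text{ for all }\nu\in F\},\qquad\alpha\in[0,1].$$
This measures the contraction suffered by an IM whose outputs all lie in $F$. Put $\rho=\inf_F\rho_F$. For a probability $\mu$, let $\rho_\mu$ be the infimum over those $F$ whose members are absolutely continuous with respect to $\mu$.

There is a probability $\mu^\star$, depending only on $\mathscr Q$, with $\rho_{\mu^\star}=\rho$ at all rational points. To construct it, take a minimizing sequence of sets $F$ for each rational $\alpha$ and mix all their members with positive weights.

The lower bound needs the following tightness condition:
$$\overline P\{Y\in G_k\}\to0\quad\text{whenever }G_k\downarrow\varnothing.\tag{13}$$
It holds in every model if $\overline Q(A_k)\to0$ whenever $A_k\downarrow\varnothing$, as one sees by taking $A_k=\{\theta:P_\theta(G_k)>\varepsilon\}$. By Dini's theorem, it also holds if $\mathbb T$ is Polish, $\mathscr Q$ is tight, and $\theta\mapsto P_\theta(G)$ is continuous for each $G$.

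### 5.2 The best error curve

**Theorem 3.** *Let $\mathscr Q$ be any partial prior, $\mu$ a probability on $\mathbb T$, and $0\le\alpha<\beta\le1$.*

1. *Under (13), every precise IM with $\Pi_y\ll\mu$ for all $y$ has $R(\beta)\ge\rho_\mu(\alpha)\ge\rho(\alpha)$.*
2. *Let $Y$ consist of $n$ iid observations from an identifiable model. The error curve $R_n$ of the Bayesian posterior under $\mu$ satisfies $\limsup_nR_n(\alpha)\le\rho_\mu(\beta)$.*

*Proof.* For Part 1, let $\nu_1,\nu_2,\dots$ be $d$-dense among the probabilities absolutely continuous with respect to $\mu$. The sets
$$G_k=\{y:\min_{j\le k}d(\Pi_y,\nu_j)>\beta-\alpha\}$$
decrease to $\varnothing$. They are measurable because $d$ can be computed on a countable generating algebra. If $\nu_j(A)\le\alpha$ for all $j\le k$, then $\Pi_y(A)\le\beta$ off $G_k$. Hence $R(\beta)\ge\rho_\mu(\alpha)-\overline P\{Y\in G_k\}$. Let $k\to\infty$.

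For Part 2, fix $F$ as in the definition of $\rho_\mu$, and let $\varepsilon=(\beta-\alpha)/2$. Given $A$, put $g(\theta)=1_A(\theta)P_\theta\{\Pi_Y(A)\le\alpha\}$, so that the error probability under $Q$ is $Qg$.

For $\nu\in F$, let $u=d\nu/d\mu$ and $u_n=E_\mu\{u(\Theta)\mid Y\}$. By Doob's theorem, $e_n=\max_{\nu\in F}E_\mu|u(\Theta)-u_n|\to0$. Conditioning on $Y$ gives
$$\nu g\le E_\mu\bigl[u_n\,\Pi_Y(A)\,1\{\Pi_Y(A)\le\alpha\}\bigr]+e_n\le\alpha+e_n.$$

Choose a finite set $Z_0$ of atoms of $\mu$ such that the remaining atoms have total $\nu$-mass at most $\varepsilon$ for each $\nu\in F$. On $Z_0$,
$$g\le e_n':=\max_{\theta\in Z_0}P_\theta\{\Pi_Y(\{\theta\})\le\alpha\},$$
with $e_n'=0$ if $Z_0$ is empty. Since $\alpha<1$, Doob's theorem gives $e_n'\to0$.

Given $Q\in\mathscr Q$, let $Z$ be the set of atoms of $Q+\mu$. By Lyapunov's theorem, there is $A'\subseteq Z^c$ with $\nu(A')=\int_{Z^c}g\,d\nu$ for all $\nu\in F\cup\{Q\}$. Put $A''=A'\cup(Z\setminus Z_0)$. Once $e_n\le\varepsilon$, we have $\nu(A'')\le\beta$ for all $\nu\in F$, and so
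$$Qg\le Q(A'')+e_n'\le\rho_F(\beta)+e_n'.$$
Neither $e_n$ nor $e_n'$ depends on $A$ or $Q$. Take the supremum over these, then the upper limit in $n$, then the infimum over $F$. ∎

In a dominated, identifiable iid model satisfying (13) at each sample size, both parts apply to the Bayesian posterior. Its error curve therefore converges to $\rho_\mu$ at every continuity point in $(0,1)$.

The largest gap between $\rho$ and the diagonal has a geometric meaning. Define the IM's *excess error* as $\Delta=\sup_{\alpha\in[0,1]}\{R(\alpha)-\alpha\}$. Let $\chi$ be the Hausdorff measure of noncompactness of $\mathscr Q$. That is, $\chi$ is the infimum of the $r$ such that finitely many $d$-balls of radius $r$, centered at probability measures, cover $\mathscr Q$. Let $w$ be the $d$-diameter of $\mathscr Q$.

**Corollary 3.** *Suppose the prior is atomless.*

1. *Under (13), every precise IM whose outputs have densities with respect to a common $\sigma$-finite measure has $\Delta\ge\chi$.*
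2. *In every identifiable iid model, the Bayesian posterior under $\mu^\star$ has $\limsup_n\Delta_n\le\chi$.*
3. *If the prior is 2-alternating, then $w/4\le\chi\le w$, and the constant $1/4$ is sharp.*

*Proof.* We first show that $\kappa:=\sup_\alpha\{\rho(\alpha)-\alpha\}$ equals $\chi$. Taking $F$ to be the centers of a finite covering gives $\kappa\le\chi$.

Conversely, fix an integer $k$. By taking a finite union, choose $F$ with $\rho_F(i/k)\le i/k+\kappa+1/k$ for $i=0,\dots,k$. Then
$$\overline Q(A)\le\max_{\nu\in F}\nu(A)+\kappa+2/k\quad\text{for all }A.$$
Given $Q\in\mathscr Q$ and $f:\mathbb T\to[0,1]$, apply Lyapunov's theorem off the atoms of the members of $F$. This gives $A$ with $Q(A)=Qf$ and $\nu(A)\le\nu f$ for all $\nu\in F$. Thus
$$\sup_f\min_{\nu\in\operatorname{conv}F}(Qf-\nu f)\le\kappa+2/k.$$
The vectors $(Qf-\nu f)_{\nu\in F}$ form a bounded convex subset of a Euclidean space. By the minimax theorem, some $\nu\in\operatorname{conv}F$ has $d(Q,\nu)\le\kappa+2/k$. Since $\operatorname{conv}F$ is compact, $\chi\le\kappa+2/k$. Hence $\chi=\kappa$.

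Part 1 now follows from Theorem 3.1 by letting $\beta\downarrow\alpha$. For Part 2, apply Theorem 3.2 with $(\alpha,\beta)=(i/k,(i+1)/k)$ for each $i<k$. Monotonicity of $R_n$ gives $\limsup_n\Delta_n\le\chi+2/k$.

In Part 3, the bound $\chi\le w$ is immediate. For the lower bound, note that $w=\sup_E\{\overline Q(E)+\overline Q(E^c)-1\}$. Given $F$, delete the atoms of its members from $\mathbb T$, which leaves $\overline Q$ unchanged. By Lyapunov's theorem, split $E=E_1\cup E_2$ and $E^c=E_1'\cup E_2'$ into halves under every $\nu\in F$. Each $E_i\cup E_j'$ then has $\nu$-mass at most $1/2$. By (1),
$$\sum_{i,j}\overline Q(E_i\cup E_j')\ge\sum_i\{\overline Q(E_i\cup E^c)+\overline Q(E_i)\}\ge1+\overline Q(E^c)+\overline Q(E).$$
So $\rho(1/2)\ge1/2+w/4$, and $\chi\ge w/4$.

For sharpness, let $X_1\sim Q_1$ and $X_2\sim Q_2$ be independent, with $Q_1,Q_2$ atomless and mutually singular. Let $\mathscr Q$ consist of the laws of all selections from $\{X_1,X_2\}$. Then $\overline Q(A)=1-Q_1(A^c)Q_2(A^c)$ is 2-alternating and $w=1$. Taking $F=\{Q_1,Q_2\}$ gives $\rho(\alpha)\le2\alpha-\alpha^2$, so $\chi=1/4$. ∎

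The four-set inequality above is a deterministic counterpart of a sampling lemma of Feige, Mirrokni and Vondrák (2011).

### 5.3 Example, continued

For the prior $h\circ Q_0$ of Section 4.5, we have $\rho=h$. The upper bound comes from $F=\{Q_0\}$. The lower bound comes from Lyapunov's theorem, applied off the atoms of $F$ to the constant function $\alpha$. Condition (13) holds and $h$ is continuous, so every precise IM with densities has $R\ge h$.

In a dominated model, the Bayesian posterior under $Q_0$ attains this bound at every sample size. With $g$ as in the proof of Theorem 3, Jensen's inequality and (3) give
$$Qg=\int_0^1Q(g>t)\,dt\le\int_0^1h\{Q_0(g>t)\}\,dt\le h(Q_0g)\le h(\alpha).$$
It follows that the IM $h\{Q_0(\cdot\mid y)\}$ is valid. When $h'(0)<\infty$, it has the cover $h'(0)\,Q_0(\cdot\mid y)$, of mass exactly $S$. So the bound $\sup_ys_y\ge S$ in Corollary 1 is attained.

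For prior odds known to within a factor $r$, maximizing $h(\alpha)-\alpha$ gives $\chi=(\sqrt r-1)/(\sqrt r+1)$. With $r=2$, the unavoidable excess error is about $0.17$.

In contrast, let $\mathscr Q$ consist of all priors on $[0,1]$ with $L$-Lipschitz densities. For large $L$ this class has diameter 1. But it is totally bounded by the Arzelà–Ascoli theorem, so $\chi=0$, and one Bayesian posterior is asymptotically valid over the whole class. In large samples, then, false confidence is governed by the credal set's lack of compactness and not by its diameter.

## 6 Conclusion

Validity limits contraction on all gambles. In general the limit is $1/e$. For IMs with a cover, under a dominated model and an atomless 2-alternating prior, there is no contraction of the cover even relative to the envelope measure. This is a form of the tighter link with false confidence that Martin (2022a) anticipated, and it gives the exact cost of insisting on a precise posterior.

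Several questions remain.

- A consonant IM whose contour is positive on an uncountable set has no cover, so only Theorem 1 applies to it. Which of the standard consonant constructions avoid sure loss on all gambles?
- Under the conditions of Corollary 3, total boundedness characterizes asymptotic validity of posteriors with densities. Which priors that are not 2-alternating admit an exactly valid precise IM at a fixed sample size?
- Corollary 2 allows posteriors without densities, but Theorem 3.1 does not. What is the best error curve when they are allowed?
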